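\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\swift}{\texttt{SwiftAgg}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Additive Shares Suffice: A Short Proof of the \swift{} Theorem on Dropout-Resistant Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jahani-Nezhad, Maddah-Ali, Li and Caire showed that the models of $N$ users can be aggregated with perfect privacy, despite $D$ dropouts and $T<N-D$ users who collude with the server, at normalized uplink load $T+1$ and normalized user-to-user load $(N-1)(T+D+1)$. We give a short proof that uses only addition. The first $T+1$ surviving users announce themselves, collect additive shares of the models, and upload their totals. Privacy follows from one translation of the shares held by the first honest survivor. The proof needs no polynomials, no partition into groups, and no auxiliary lemmas. It holds for every $N$ and every finite field, and gives the smaller user-to-user load $(N-1)(T+1)$.
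\end{abstract}

\section{Introduction}
In federated learning, a server repeatedly combines models that its users have trained on private data~\cite{mcmahan}. The server needs only the sum of these models, while an individual model may expose the data behind it. A \emph{secure aggregation} protocol~\cite{bonawitz} delivers the sum and hides everything else, even when some users drop out and others collude with the server.

Jahani-Nezhad, Maddah-Ali, Li and Caire~\cite{swift} proved an achievability theorem for this problem by means of their protocol \swift{}. It applies Shamir's secret sharing~\cite{shamir} inside groups of $T+D+1$ users and relays partial sums from group to group. Most of the proof concerns privacy: a mutual information is expanded one colluder at a time, with the help of six lemmas. The successor \swift\texttt{+}~\cite{swiftplus} lowers the loads through ramp sharing, and proves privacy by the same kind of expansion. \texttt{DisAgg}~\cite{disagg} sends polynomial shares to one randomly chosen committee. For the problem without dropouts, Sun~\cite{sun} finds the optimal loads using Cauchy matrices and a rank argument. Fundamental limits in related models are studied in~\cite{yi,zhu}.

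In this paper, we show that the theorem of~\cite{swift} needs no threshold sharing at all. Such sharing protects against shares being sent to absent users. But a user can show that it is present by sending one constant symbol. Once $T+1$ users have done so, additive shares can be sent to those users alone. The resulting proof has the following features (see also Table~\ref{tab}).
\begin{enumerate}
\item Correctness is the fact that the row sums and the column sums of an array have the same total.
\item Privacy is one translation inside one column of that array.
\item There is no condition on the size of the field or on the divisors of $N$.
\item Exactly $T+1$ vectors reach the server for every dropout pattern, and the bound on the user-to-user load does not involve $D$.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Ingredients of the achievability proofs.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
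\hline
Approach & Sharing & Decoding & Field & Privacy argument\\
\hline
\swift{}~\cite{swift} & Shamir & interpolation & larger than a group & entropy expansion and lemmas\\
\swift\texttt{+}~\cite{swiftplus} & ramp & interpolation & larger than a group & entropy expansion and lemmas\\
This paper & additive & addition & arbitrary & one translation\\
\hline
\end{tabular}
\end{table}

The tools are classical. Adding secrets by adding their shares goes back to Benaloh~\cite{benaloh}. Chor and Kushilevitz~\cite{ck} compute private sums with additive shares that travel in one direction along an ordering of the parties. The closest scheme to ours is the basic one in \texttt{Prio}~\cite[Sec.~3]{prio}, where clients send additive shares to a fixed set of servers, at least one of which is honest. Translating the shares is the standard way to prove privacy of linear secret sharing; see, e.g.,~\cite{kw}. Our contribution is the observation that a round of announcements, which the model of~\cite{swift} permits at no cost, reduces the whole theorem to these tools. No result from the cited works is used in the proof.

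Section~\ref{sec:model} recalls the problem and Section~\ref{sec:result} states the theorem. Section~\ref{sec:scheme} gives an example, the scheme and the proof. It ends with a remark showing that the same translation also proves the privacy of the original \swift{} protocol.

\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $\bW_{\mathcal B}=(\bW_n)_{n\in\mathcal B}$. Entropy $H$ and mutual information $I$ are taken to base $|\F|$.

\section{Problem formulation}\label{sec:model}
We work in the model of~\cite[Sec.~II]{swift}. User $n\in[N]$ holds a model $\bW_n\in\F^L$, where $\F$ is a finite field. It also holds a collection $\cZ_n$ of uniform vectors in $\F^L$. All of these vectors are mutually independent and independent of the models. Over private noiseless links, user $n$ may send a message $\bM_{n\to n'}$ to each user $n'$ and a message $\bX_n$ to the server. A message is a string over $\F$ or the null symbol $\perp$. It is computed from $\bW_n$, $\cZ_n$ and whatever user $n$ has already received.

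The users in a set $\cD$, with $|\cD|\le D$, drop out: all their messages are $\perp$. The users in a set $\cT$, with $|\cT|\le T$, are semi-honest: they follow the protocol but pool what they see with the server. Neither set is known in advance, the two may overlap, and $T<N-D$. Let
\[
\cS=[N]\setminus\cD,\qquad \cH=\cS\setminus\cT,\qquad \Sigma=\sum_{n\in\cH}\bW_n .
\]
We call the users in $\cS$ \emph{survivors}. There are at least $T+1$ of them, so the set $\cH$ of honest survivors is nonempty. The \emph{view} of the coalition is
\[
V=\Big((\bX_n)_{n\in\cS},\ (\bM_{n\to k})_{n\in[N],\,k\in\cT},\ (\bW_k,\cZ_k)_{k\in\cT}\Big).
\]
A scheme must meet two requirements for all such $\cD$ and $\cT$.

\textbf{1. Correctness:}
\begin{equation}\label{eq:correct}
H\Big(\sum_{n\in\cS}\bW_n\,\Big|\,(\bX_n)_{n\in\cS}\Big)=0.
\end{equation}

\textbf{2. Privacy constraint:}
\begin{equation}\label{eq:private}
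I\big(\bW_{[N]\setminus\cT};V\,\big|\,\Sigma\big)=0.
\end{equation}

As in~\cite[Sec.~IV-E]{swift}, the models are independent; they need not be uniform. Independence is used only in the last line of our proof. The preceding identity~\eqref{eq:general} holds for every joint distribution.

\begin{definition}[Normalized communication loads]
The uplink and user-to-user loads of a scheme are
\[
R^{(L)}_{\rm uplink}=\frac1L\sum_{n\in[N]}H(\bX_n),\qquad
R^{(L)}_{\rm user}=\frac1L\sum_{n,n'\in[N]}H(\bM_{n\to n'}).
\]
\end{definition}

A pair $(R_{\rm uplink},R_{\rm user})$ is \emph{achievable} if its entries bound the upper limits of these loads, as $L\to\infty$, for some sequence of schemes and every $\cD$. (Any slack can be filled by padding messages with independent random symbols.) The capacity region $\mathcal C_{N,D,T}$ is the closed convex hull of the achievable pairs.

\section{Main result}\label{sec:result}
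\begin{theorem}\label{thm}
Let $T<N-D$. For every finite field $\F$ and every $L$, there is a scheme that satisfies \eqref{eq:correct} and \eqref{eq:private} with
\begin{equation}\label{eq:loads}
R^{(L)}_{\rm uplink}\le T+1,\qquad R^{(L)}_{\rm user}\le (N-1)(T+1).
\end{equation}
In particular,
\[
\big\{(R_{\rm uplink},R_{\rm user}):\ R_{\rm uplink}\ge T+1,\ R_{\rm user}\ge (N-1)(T+D+1)\big\}\subset\mathcal C_{N,D,T}.
\]
\end{theorem}

The last inclusion is~\cite[Theorem~1]{swift}. The proof occupies Sections~\ref{sec:general} to~\ref{sec:privacy}.

\section{The Proposed Scheme}\label{sec:scheme}
\subsection{Motivating example}
Take $N=6$, $T=2$ and $D=1$, and suppose that user $2$ drops out. The first three survivors, users $1$, $3$ and $4$, act as collectors. Each survivor splits its model into random summands, one for each collector whose index does not exceed its own:
\[
\renewcommand{\arraystretch}{1.5}
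\begin{array}{c|ccc|c}
 & \text{collector }1 & \text{collector }3 & \text{collector }4 & \text{row sum}\\ \hline
\text{user }1 & \bA_{1,1} & & & \bW_1\\
\text{user }3 & \bA_{3,1} & \boxed{\bA_{3,3}} & & \bW_3\\
\text{user }4 & \bA_{4,1} & \bA_{4,3} & \bA_{4,4} & \bW_4\\
\text{user }5 & \bA_{5,1} & \boxed{\bA_{5,3}} & \bA_{5,4} & \bW_5\\
\text{user }6 & \bA_{6,1} & \boxed{\bA_{6,3}} & \bA_{6,4} & \bW_6\\ \hline
\text{column sum} & \bX_1 & \bX_3 & \bX_4 &
\end{array}
\]
The server receives the column sums and adds them. If users $1$ and $4$ collude with it, the coalition sees the unboxed shares and the sum of the three boxed ones. Any change of $\bW_3,\bW_5,\bW_6$ that keeps their sum can be absorbed by the boxed shares, and so goes unnoticed.

\subsection{General case}\label{sec:general}
\begin{enumerate}
\item {\bf Announcing:} The users take turns in increasing order. A survivor that has received at most $T$ announcements becomes a \emph{collector}, and announces this by sending the symbol $0$ to every user of larger index. Thus the set $\cK$ of collectors consists of the $T+1$ smallest survivors, and each survivor $n$ knows the nonempty set $\cK_n=\cK\cap[n]$.

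\item {\bf Splitting:} Each survivor $n$ chooses shares $\bA_{n,c}\in\F^L$, $c\in\cK_n$, uniformly subject to
\begin{equation}\label{eq:row}
\sum_{c\in\cK_n}\bA_{n,c}=\bW_n .
\end{equation}
To do so, it takes all shares but the first from $\cZ_n$ and solves for the first. It sends $\bA_{n,c}$ to collector $c$, or keeps it if $c=n$.

\item {\bf Uploading:} Each collector $c$ sends the server the sum of the shares it holds,
\begin{equation}\label{eq:col}
\bX_c=\sum_{n\in\cS,\ n\ge c}\bA_{n,c}.
\end{equation}
\end{enumerate}
All other messages are $\perp$. Announcements go to larger indices and shares go to smaller ones, so each ordered pair of users carries at most one message, as in Section~\ref{sec:model}. We regard $\bA=(\bA_{n,c})$ as an array with row sums~\eqref{eq:row} and column sums~\eqref{eq:col}.

\subsection{Proof of correctness}
Summing the array by columns and by rows gives $\sum_{c\in\cK}\bX_c=\sum_{n\in\cS}\bW_n$. This proves~\eqref{eq:correct}.

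\subsection{The communication loads}
The server receives $T+1$ vectors of length $L$. The smallest survivor sends no share, and every other survivor sends at most $T+1$. For each $\cD$ the announcements are constants, so their entropy is zero. This proves~\eqref{eq:loads}. (Charging the announcements by length would add at most $(N-1)(T+1)/L$, which vanishes as $L\to\infty$.)

\subsection{Proof of privacy}\label{sec:privacy}
Fix $\cD$ and $\cT$. The unused vectors of the collections $\cZ_k$ are independent of everything else and may be ignored. The view $V$ is then a fixed function of
\begin{equation}\label{eq:seen}
\bW_{\cT},\qquad\text{the column sums of }\bA,\qquad\text{the entries }\bA_{n,c}\text{ with }n\in\cT\text{ or }c\in\cT .
\end{equation}

Let $h=\min\cH$. The survivors smaller than $h$ all lie in $\cT$, so there are at most $T$ of them. Hence $h$ is a collector, and $h\in\cK_n$ for every $n\in\cH$.

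Given $\bW_{[N]}=w$, the array $\bA$ is uniform on the set $\mathcal A(w)$ of arrays with row sums $(w_n)_{n\in\cS}$. Suppose that $w'$ agrees with $w$ on $\cT$ and has the same sum over $\cH$. The translation
\begin{equation}\label{eq:shift}
\bA_{n,h}\ \longmapsto\ \bA_{n,h}+(w'_n-w_n),\qquad n\in\cH,
\end{equation}
with all other entries unchanged, is a bijection from $\mathcal A(w)$ to $\mathcal A(w')$. It moves only entries whose two indices are both honest. It also keeps every column sum, because $\sum_{n\in\cH}(w'_n-w_n)=0$. So it preserves~\eqref{eq:seen}, and $V$ has the same distribution under $w$ as under $w'$.

In other words, the distribution of $V$ given the models depends only on $(\bW_{\cT},\Sigma)$, that is,
\begin{equation}\label{eq:general}
I\big(\bW_{[N]\setminus\cT};V\,\big|\,\bW_{\cT},\Sigma\big)=0 .
\end{equation}
Since $V$ contains $\bW_{\cT}$, the chain rule and~\eqref{eq:general} give
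\[
I\big(\bW_{[N]\setminus\cT};V\,\big|\,\Sigma\big)=I\big(\bW_{[N]\setminus\cT};\bW_{\cT}\,\big|\,\Sigma\big)=0,
\]
where the last equality holds because $\bW_{\cT}$ is independent of $(\bW_{[N]\setminus\cT},\Sigma)$. This proves~\eqref{eq:private} and completes the proof of Theorem~\ref{thm}.\hfill$\square$

\medskip
The following two remarks are not needed for the theorem.

\begin{remark}[A server that does not collude]
It is noted in~\cite{swift} that semi-honest users who act without the server should learn nothing, not even the sum. Our scheme has this property too. If $w$ and $w'$ merely agree on $\cT$, then~\eqref{eq:shift} still fixes every entry with $n\in\cT$ or $c\in\cT$. Hence the distribution of what these users see depends only on their own models.
\end{remark}

\begin{remark}[Privacy of the original protocol]
\swift{} has two practical merits that lie outside the theorem and that our scheme lacks. It spreads incoming traffic evenly, whereas a collector may receive $N-1$ shares. It also survives the departure of a user who has already dealt its shares; that user's model then stays in the sum. It is therefore worth recording that the same translation proves its privacy.

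In \swift{}, the users form groups of size $\nu=T+D+1$, and user $k$ has a position $t(k)\in[\nu]$ in its group. Fix distinct nonzero $\alpha_1,\dots,\alpha_\nu\in\F$. User $n$ draws a polynomial $\bF_n$ of degree at most $T$, with coefficients in $\F^L$, uniformly subject to $\bF_n(0)=\bW_n$. It gives $\bF_n(\alpha_{t(k)})$ to each member $k$ of its group. The users in each position then pass a running sum of their shares through the groups to the server, and a chain stops if it meets a silent user.

Fix a dropout pattern in which the users of $\cS$ deal all their shares and the others deal none. Users of $\cS$ may fall silent afterwards. Every non-null message to user $k$ is a sum of values $\bF_n(\alpha_{t(k)})$, and every non-null message to the server is a value of $\sum_{n\in\cS}\bF_n$. For $w,w'$ as in the proof above, replace~\eqref{eq:shift} by
\[
\bF_n(x)\ \longmapsto\ \bF_n(x)+(w'_n-w_n)\prod_{k\in\cT}\Big(1-\frac{x}{\alpha_{t(k)}}\Big),\qquad n\in\cH .
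\]
The product has degree at most $T$ and equals $1$ at $x=0$, so this is a bijection from the polynomial tuples for $w$ to those for $w'$. It fixes the colluders' polynomials, all values at the colluders' points, and the sum $\sum_{n\in\cS}\bF_n$. Hence it fixes $V$, and \eqref{eq:general} and \eqref{eq:private} follow as before.
\end{remark}

\section{Conclusion}
The achievability theorem of~\cite{swift} follows from additive sharing among the first $T+1$ survivors. The models are the row sums of a random array, the uploads are its column sums, and one honest column hides everything except the total. The argument uses only the additive group of $\F^L$ and removes $D$ from the bound on the user-to-user load. We do not claim that these loads are optimal; smaller ones can be obtained by coding across the entries of a model~\cite{swiftplus,sun}.

\end{document}
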